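# Linear versus forcing contracts in linear–quadratic volatility control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiusolo, Hubert, Possamaï and Touzi (2026) [3] restore optimality in principal–agent problems with volatility control by letting the contract depend non-linearly on the instantaneous covariance of the output. We ask how much this non-linearity is worth, and whether less of it would do. Our model is delegated portfolio management with $m$ separately reported positions, a centred positive definite quadratic cost, a CARA agent and a risk-neutral principal. The contracts of Cvitanić, Possamaï and Touzi (2018) [6], which are linear in the quadratic variation, are always worth at least $1/m$ of the first-best surplus, and no class of contracts has a better guarantee. For every $m\ge3$, we construct a cost for which a forcing contract attains the first best, while revealing contracts that are non-linear in only $k$ linear statistics of the covariance earn at most $4(k+1)/m$ of it, and are suboptimal unless $k\ge m-2$. The worst-case ratio between optimal and linear contracts thus lies between $m/4$ and $m$. Without separate reporting, it can be unbounded with two assets.

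## 1 Introduction

Continuous-time contract theory began with a linearity result. In the model of Holmström and Milgrom (1987) [11], a CARA agent (he) controls the drift of an output, and the principal (she) loses nothing by paying him a linear function of that output. Sannikov (2008) [18] treated more general preferences by taking the agent's continuation utility as a state variable. Cvitanić, Possamaï and Touzi (2017, 2018) [5, 6] then allowed the agent to control the volatility. Their contracts contain an integral against the output $X$ and another against its quadratic variation $[X]$. We call them *linear contracts*, although both integrands may depend on the whole past.

Chiusolo and Hubert (2024) [2] found that the optimality of linear contracts rests on a duality assumption. Chiusolo, Hubert, Possamaï and Touzi (2026) [3] removed this assumption by replacing the integral against $[X]$ with the time integral of a general function $\psi$ of its density $\widehat\sigma^2$. Their forcing contract, for instance, penalises the deviation of every entry of $\widehat\sigma^2$ from a target.

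The known examples suggest that this correction is rarely needed. No duality gap appears in the linear–quadratic portfolio models examined in [3, Section 5.1], each of which has a scalar output. The example in which a loss is computed, [2, Section 4.3] and [3, Section 5.2], has a concave cost of effort and a principal who bears a cubic cost on the variance. One could therefore hope that, for convex quadratic costs, linear contracts are nearly optimal, or that a few non-linear terms suffice.

We show that both hopes fail. The agent in our model holds $m$ positions at a centred positive definite quadratic cost, and has CARA utility. The principal is risk-neutral. The positions are *separately reported*, so that $[X]$ reveals their sizes but not their signs. We say that a contract of the form introduced in [3] has *rank at most $k$* if, at each time, $\psi$ is linear up to an arbitrary function of $k$ linear statistics of $\widehat\sigma^2$. Our results are the following.

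$(i)$ **A sharp guarantee.** Linear contracts are worth at least $1/m$ of the first-best surplus, whatever the agent's risk aversion. The constant $1/m$ cannot be increased, even if all contracts are allowed (Theorem 3.3).

$(ii)$ **A lower bound on non-linearity.** For every $m\ge3$ there is a cost for which a forcing contract attains the first best, while contracts of rank at most $k$ earn at most $4(k+1)/m$ of it. Exact optimality requires rank at least $m-2$ (Theorem 3.4). With $d$ outputs one can take $m=d(d+1)/2$, so $\psi$ may have to be non-linear in all but two directions of the covariance matrix.

$(iii)$ **The worst-case value of forcing.** By $(i)$ and $(ii)$, the largest possible ratio between the optimal value and the value of linear contracts lies in $[m/4,m]$ (Corollary 3.5).

$(iv)$ **Two further limits.** Without separate reporting, the ratio is unbounded in a risk-neutral version of the two-asset example of [5] with one contractible price (Proposition 4.1). With separate reporting, it is coNP-hard to decide whether the optimal value equals the first best (Proposition 4.2).

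To our knowledge, no worst-case comparison of these classes of contracts was available. The later works of Huang and Touzi (2026) [13] and Ekren and Nadtochiy [9] concern the reduction of the principal's problem and, in the second case, its discrete-time approximation. The nearest result in spirit is that of Dütting, Roughgarden and Talgam-Cohen (2019) [8]. In a static model with limited liability, they show that the worst-case ratio between optimal contracts and contracts linear in output is the number of actions.

The proofs borrow several ideas. Our agent's choice of signs is a maximum cut problem, and linear contracts correspond to the dual of its semi-definite relaxation, see Delorme and Poljak (1993) [7] and Goemans and Williamson (1995) [10]. Bounds on the gap of that relaxation do not control the principal's loss, which depends on the set of positions at which it is exact. Laurent and Poljak (1995) [17] relate this exactness to number partitioning, which also underlies our examples. Finally, we use that the columns of the inverse of a positive definite matrix are kernel vectors of its diagonal perturbations. This is classical in errors-in-variables regression, see Klepper and Leamer (1984) [16].

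Section 2 sets up the model and recalls the contracts of [3, 6]. Section 3 states and proves the main results, and Section 4 treats the limits in $(iv)$. The reduction to a static problem is proved in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $(e_i)$ for the canonical basis and $\mathbf 1$ for the vector of ones. The stochastic exponential is denoted by $\mathcal E$.

## 2 Model and previous results

### 2.1 General framework

Fix $T>0$ and positive integers $d$ and $m$. Let $X$ be the canonical process on $\Omega:=\mathcal C([0,T],\mathbb R^d)$, with filtration $\mathbb F$. The agent holds positions $\beta$ in $m$ assets with risk premia $\lambda\in\mathbb R^m\setminus\{0\}$, and the principal observes

$$\mathrm dX_t=\sigma(\beta_t)(\lambda\,\mathrm dt+\mathrm dW_t),\qquad X_0=0 .$$

The map $\sigma:\mathbb R^m\to\mathbb R^{d\times m}$ is affine. We are given $p\in\mathbb R^d$ such that $p^\top\sigma(b)=b^\top$ for all $b$, so that $p\cdot X$ is the gain of the portfolio. Set $\mu(b):=\sigma(b)\lambda$ and $\Sigma(b):=\sigma(b)\sigma(b)^\top$. The cost of effort is

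$$c(b):=\tfrac12\,b^\top Kb,$$

where $K$ is symmetric positive definite. Its off-diagonal entries describe interactions between tasks, as in Holmström and Milgrom (1991) [12].

The action set $B$ is either $\mathbb R^m$ or a cube $[-\ell,\ell]^m$ whose interior contains the ellipsoid $\{b:\lambda\cdot b\ge c(b)\}$. The second choice gives bounded coefficients, as required in [3, 6]. Our bounds hold for every such $B$.

A *control* is a pair $(\mathbb P,\beta)$, where $\beta$ is bounded, $\mathbb F$-predictable and $B$-valued, such that

$$M:=X-\int_0^\cdot\mu(\beta_t)\,\mathrm dt$$

is a $\mathbb P$-martingale starting from $0$, with $[M]=\int_0^\cdot\Sigma(\beta_t)\mathrm dt$. We take the pathwise density $\widehat\sigma^2$ of $[X]$ with values in $\mathbf\Sigma:=\Sigma(B)$. Under every control, it equals $\Sigma(\beta)$ almost everywhere.

A *contract* is a real random variable $\xi$ which is measurable for the completion of $\mathcal F_T$ under every control. For a risk aversion $R>0$, the criteria of the two parties are

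$$J_{\rm A}:=-\mathbb E^{\mathbb P}\Big[\exp\Big(-R\Big(\xi-\int_0^Tc(\beta_t)\mathrm dt\Big)\Big)\Big],\qquad J_{\rm P}:=\mathbb E^{\mathbb P}\big[p\cdot X_T-\xi\big].$$

The reservation utility is $-1$, which is what the agent obtains with no position and no pay. All the values below are therefore surpluses. The principal's value $V_{\rm P}$ is the supremum of $J_{\rm P}$ over contracts and best responses with $J_{\rm A}\ge-1$. If the control need not be a best response, Jensen's inequality gives the first-best value and position

$$V^{\rm FB}=\frac T2\,\lambda^\top K^{-1}\lambda,\qquad b^\star:=K^{-1}\lambda .$$

Our main results concern the following information structure.

**Assumption 2.1** (Separate reporting). *We have $\sigma(b)=A\,\mathrm{diag}(b)$, where the columns $a_1,\dots,a_m$ of $A$ satisfy $p\cdot a_i=1$ and the matrices $a_ia_i^\top$ are linearly independent.*

In this case $\Sigma(b)=\sum_ib_i^2a_ia_i^\top$. Each $b_i^2$ is then a linear function of $\Sigma(b)$, and two positions have the same covariance exactly when they differ by changes of sign.

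The basic example is $d=m$, $A=\mathrm I$ and $p=\mathbf 1$. It reads $\mathrm dX^i_t=\beta^i_t(\lambda_i\mathrm dt+\mathrm dW^i_t)$, so the principal sees the gain on each position. Another example has $p=\mathbf 1$ and the $m=d(d+1)/2$ columns $(e_i+e_j)/2$, $i\le j$.

### 2.2 Previous results

For $z\in\mathbb R^d$, $S\in\mathbf\Sigma$ and a symmetric matrix $\gamma$, define

$$f(z,b):=z\cdot\mu(b)-c(b),\qquad F(z,S):=\max_{b\in B,\ \Sigma(b)=S}f(z,b),$$

$$H(z,\gamma):=\sup_{S\in\mathbf\Sigma}\Big\{F(z,S)+\tfrac12\mathrm{Tr}[\gamma S]\Big\}.$$

Since $|b|^2=p^\top\Sigma(b)p$, the maximum is attained, and $F$ is locally bounded and upper semi-continuous. In certainty equivalent form, the contracts of [3] read as follows.

**Definition 2.2.** A contract $\xi$ is *revealing* if there are $y_0\ge0$, a predictable process $Z$ and a predictable random field $(\psi_t(S))_{S\in\mathbf\Sigma}$ such that, under every control, the integrals below are well defined and

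$$\xi=y_0+\int_0^TZ_t\cdot\mathrm dX_t+\int_0^T\Big(\frac R2Z_t^\top\widehat\sigma_t^2Z_t-\psi_t(\widehat\sigma_t^2)\Big)\mathrm dt,\tag{2.1}$$

and if, in addition,

$(i)$ $\inf_{S\in\mathbf\Sigma}\{\psi_t(S)-F(Z_t,S)\}=0$ for every time and path;

$(ii)$ $\mathcal E(-R\int Z\cdot\mathrm dM)$ is a martingale under every control;

$(iii)$ some control satisfies $\psi_t(\Sigma(\beta_t))=f(Z_t,\beta_t)$, $\mathrm dt\otimes\mathbb P$-a.e.

Predictability may be understood here after augmentation under each control. To recover the notation of [3], let $\xi_t$ be the right-hand side of (2.1) stopped at $t$, and put $Y_t:=-\mathrm e^{-R\xi_t}$. Then $\mathrm dY_t=-RY_t(Z_t\cdot\mathrm dX_t-\psi_t(\widehat\sigma^2_t)\mathrm dt)$, so the pair $(Z,\psi)$ of [3] is ours multiplied by $-RY>0$. Conditions $(i)$ and $(iii)$ are imposed in [3], and $(ii)$ follows from the integrability required there of $Y$.

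If $\psi_t$ is affine, condition $(i)$ gives $\psi_t(S)=H(Z_t,\Gamma_t)-\frac12\mathrm{Tr}[\Gamma_tS]$. These are the linear contracts of [5, 6]. The forcing contracts of [3, Section 4.3], with target $\Gamma_t\in\mathbf\Sigma$, take the form

$$\psi_t(S)=F(Z_t,S)+\|S-\Gamma_t\|^2.\tag{2.2}$$

According to [3, Theorem 3.7], they entail no loss for the principal.

## 3 The value of non-linearity

### 3.1 Contracts of low rank

We interpolate between linear and forcing contracts.

**Definition 3.1.** For an integer $k\ge0$, let $\Psi_k$ be the set of locally bounded Borel functions on $\mathbf\Sigma$ of the form

$$\psi(S)=\phi\big(\mathrm{Tr}[L_1S],\dots,\mathrm{Tr}[L_kS]\big)-\tfrac12\mathrm{Tr}[\gamma S],\tag{3.1}$$

where $\gamma,L_1,\dots,L_k$ are symmetric matrices and $\phi$ is any function (a constant if $k=0$). A revealing contract has *rank at most $k$* if $\psi_t\in\Psi_k$ for every time and path. We denote by $V_k$ the principal's value over such contracts.

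The function $\phi$ and the statistics may change with time and with the observed path, and no smoothness is required. The value of linear contracts is $V_0$.

All these values are given by static problems. Let $\mathcal I_k$ be the set of pairs $(z,b)\in\mathbb R^d\times B$ such that $b$ maximises $f(z,\cdot)-\psi(\Sigma(\cdot))$ over $B$ for some $\psi\in\Psi_k$. Let $\mathcal I$ be the set of pairs with $f(z,b)=F(z,\Sigma(b))$. Finally, set

$$g(z,b):=\lambda\cdot b-c(b)-\frac R2z^\top\Sigma(b)z .$$

**Proposition 3.2.** *In the framework of Section 2.1,*

$$V_k=T\sup_{\mathcal I_k}g\quad\text{for all }k\ge0,\qquad V_{\rm P}=T\sup_{\mathcal I}g .$$

*For $(z,b)\in\mathcal I$, the forcing contract with $y_0=0$, $Z\equiv z$ and $\Gamma\equiv\Sigma(b)$ admits the constant best response $b$, under which $J_{\rm P}=Tg(z,b)$.*

This is the CARA form of the reductions in [3, 6]. The appendix gives a direct proof, which also covers unbounded $B$. Under Assumption 2.1, the set $\mathbf\Sigma$ spans a space of dimension $m$, so that

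$$V_0\le V_1\le\dots\le V_m=V_{\rm P}\le V^{\rm FB}.$$

### 3.2 Main results

**Theorem 3.3** (Guarantee). *Fix $R>0$ and a volatility satisfying Assumption 2.1.*

$(i)$ *For all $K$ and $\lambda$, we have $V_0\ge V^{\rm FB}/m$.*

$(ii)$ *For every $\eta>0$, there are $K$ and $\lambda$ such that $V_{\rm P}\le(1/m+\eta)V^{\rm FB}$.*

Linear and forcing contracts thus have the same worst case against the first best. In a given model, however, they can be almost as far apart as $(i)$ allows.

**Theorem 3.4** (Lower bound). *Fix $m\ge3$, $R>0$ and a volatility satisfying Assumption 2.1, and let $\lambda=\mathbf 1$. There is a positive definite matrix $K$ with the following properties.*

$(i)$ *$V_{\rm P}=V^{\rm FB}$, and a forcing contract with $Z\equiv0$ attains this value.*

$(ii)$ *For every $k\in\{0,\dots,m\}$,*

$$\frac{\max\{1,k-3\}}{m+1}\ \le\ \frac{V_k}{V_{\rm P}}\ \le\ \frac{4(k+1)}{m}.$$

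$(iii)$ *$V_k<V_{\rm P}$ whenever $k\le m-3$.*

**Corollary 3.5.** *For every $R>0$ and every volatility satisfying Assumption 2.1,*

$$\frac m4\le\sup_{K,\lambda}\frac{V_{\rm P}}{V_0}\le m .$$

The corollary follows from Theorem 3.3$(i)$ and from Theorem 3.4$(ii)$ with $k=0$. For $m\le2$, its lower bound is trivial.

**Remark 3.6.** We do not determine the constant in Corollary 3.5. Moreover, the left-hand inequality in Theorem 3.4$(ii)$ concerns the example only. We do not know whether $V_k/V_{\rm P}$ is at least of order $(k+1)/m$ for every $K$ and $\lambda$.

The proofs use two observations. First, under Assumption 2.1, write $\zeta:=A^\top z$ and $w_i:=\zeta_ib_i$. Then

$$f(z,b)=\sum_{i=1}^m\lambda_i\zeta_ib_i-c(b),\tag{3.2}$$

$$g(z,b)=\lambda\cdot b-c(b)-\frac R2|w|^2=\frac{V^{\rm FB}}T-c(b-b^\star)-\frac R2|w|^2.\tag{3.3}$$

Second, replace $(K,B,R)$ with $(\kappa K,B/\kappa,\kappa R)$ for some $\kappa>0$. The map $(z,b)\mapsto(z,b/\kappa)$ identifies the old and new sets $\mathcal I_k$ and $\mathcal I$, and it divides $g$ by $\kappa$. Ratios of values are unchanged. It is therefore enough to construct our examples for one sufficiently large $R$.

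### 3.3 Proof of Theorem 3.3

*Step 1: lines that linear contracts implement.* Fix $j\in\{1,\dots,m\}$ and $N>0$, and set

$$K_N:=K+N\sum_{i>j}e_ie_i^\top,\qquad u:=K_N^{-1}e_j .$$

Then $u_j=u^\top K_Nu>0$ and $b_j=b^\top K_Nu$ for every $b$. The Cauchy–Schwarz inequality gives $b_j^2\le u_j\,b^\top K_Nb$, with equality exactly on the line $\mathbb Ru$.

By Assumption 2.1, there is a linear function $\psi$ such that

$$\psi(\Sigma(b))=\frac12\Big(N\sum_{i>j}b_i^2-\frac{b_j^2}{u_j}\Big).$$

For this choice,

$$f(0,b)-\psi(\Sigma(b))=-\frac12\Big(b^\top K_Nb-\frac{b_j^2}{u_j}\Big)\le0,$$

with equality on $\mathbb Ru$. Hence $(0,tu)\in\mathcal I_0$ whenever $tu\in B$. The maximiser of $g(0,\cdot)$ on $\mathbb Ru$ lies in the ellipsoid $\{b:\lambda\cdot b\ge c(b)\}$, and thus in $B$. By Proposition 3.2,

$$V_0\ge\frac T2\,\frac{(\lambda\cdot u)^2}{u^\top Ku}.\tag{3.4}$$

*Step 2: an orthogonal basis.* Let $K_{[j]}$ be the upper-left $j\times j$ block of $K$. By block inversion, $u$ converges as $N\to\infty$ to the non-zero vector $u^j:=(K_{[j]}^{-1}e_j,0)$. So (3.4) also holds for $u^j$.

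The first $j-1$ entries of $Ku^j$ vanish, while $u^i$ is supported on the first $i$ coordinates. Hence $u^1,\dots,u^m$ are orthogonal for the scalar product defined by $K$. Parseval's identity for the vector $K^{-1}\lambda$ reads

$$\lambda^\top K^{-1}\lambda=\sum_{j=1}^m\frac{(\lambda\cdot u^j)^2}{(u^j)^\top Ku^j}.$$

With (3.4), this gives $V^{\rm FB}\le mV_0$, which is $(i)$.

*Step 3: sharpness.* Take $\lambda=\mathbf 1$ and $K=\mathrm I+\varepsilon\mathbf 1\mathbf 1^\top$ with $\varepsilon>0$. Then $V^{\rm FB}=Tm/(2+2\varepsilon m)$. Let $(z,b)\in\mathcal I$ and $s:=\mathbf 1\cdot b$. Changing the sign of $b_i$ preserves $\Sigma(b)$, so it cannot increase $f$. By (3.2), this means that $w_i\ge\varepsilon b_i(s-b_i)$. Summing over $i$, we obtain

$$\sqrt m\,|w|\ge\varepsilon\big(s^2-|b|^2\big).$$

In particular, $\delta:=(s-|b|)^+$ satisfies $\varepsilon\delta^2\le\sqrt m\,|w|$. Therefore

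$$g(z,b)\le|b|-\frac{|b|^2}2+\delta-\frac{R\varepsilon^2}{2m}\delta^4\le\frac12+\Big(\frac m{R\varepsilon^2}\Big)^{1/3}.$$

Taking $\varepsilon$ small and then $R$ large proves $(ii)$. ∎

**Remark 3.7.** The guarantee does not depend on the agent's indifference in Step 1. For $\eta>0$, take $z=\eta p$ and add $\eta\alpha|b|^2/2$ to $\psi(\Sigma(b))$, where $\alpha:=u^\top Ku/|u|^2$. For small $\eta$, the agent's unique optimal action is

$$\eta\big(K_N-e_je_j^\top/u_j+\eta\alpha\mathrm I\big)^{-1}\lambda .$$

As $\eta\to0$, it converges to $(\lambda\cdot u)u/(u^\top Ku)$, which gives (3.4) again.

### 3.4 Proof of Theorem 3.4

#### 3.4.1 A curvature condition

A contract of rank $k$ can offset the wrong curvature of the agent's payoff in at most $k$ directions. The next lemma makes this precise without differentiating $\psi$.

**Lemma 3.8.** *Under Assumption 2.1, let $(z,b)\in\mathcal I_k$ with $b$ in the interior of $B$, and let $I:=\{i:b_i\ne0\}$. For vectors $v$ supported on $I$, define*

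$$q(v):=v^\top Kv+\sum_{i\in I}\frac{\lambda_i\zeta_i-(Kb)_i}{b_i}\,v_i^2 .\tag{3.5}$$

*Then every subspace on which $q$ is negative definite has dimension at most $k$.*

*Proof.* Let $\psi$ be associated with $(z,b)$ and written as in (3.1). For $v$ supported on $I$, put $S_v:=2\sum_ib_iv_ia_ia_i^\top$. The equations $\mathrm{Tr}[L_jS_v]=0$, for $j\in\{1,\dots,k\}$, define a subspace of codimension at most $k$. It suffices to show that $q\ge0$ on this subspace.

Fix $v$ in it. For $t$ near $0$, set $b_i(t):=0$ for $i\notin I$, and

$$b_i(t):=b_i\sqrt{1+2tv_i/b_i}=b_i+tv_i-\frac{t^2v_i^2}{2b_i}+O(t^3),\qquad i\in I .$$

Then $b(t)\in B$ and $\Sigma(b(t))=\Sigma(b)+tS_v$. The arguments of $\phi$ do not move along this curve, so $t\mapsto\psi(\Sigma(b(t)))$ is affine. The function $t\mapsto f(z,b(t))-\psi(\Sigma(b(t)))$ is therefore smooth. It has a maximum at $0$, where by (3.2) its second derivative is $-q(v)$. ∎

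#### 3.4.2 A portfolio with two desks

*Step 1: the construction.* Let $n:=\lfloor m/2\rfloor$, and split the positions into two desks $G_1$ and $G_2$, of sizes $n$ and $m-n$. Define positive weights $\pi_i$ as follows.

- On $G_1$, let $\pi_i:=1/n$.
- If $m$ is odd, let $\pi_i:=1/(n+1)$ on $G_2$.
- If $m$ is even, let $\pi_i:=2/(2n-1)$ on $G_2$, except at one index, where $\pi_i:=1/(2n-1)$.

Writing $\pi(U):=\sum_{i\in U}\pi_i$, we have

$$\pi(G_1)=\pi(G_2)=1,\qquad\max_i\pi_i\le\frac2{m-1}.$$

Let $U_1\subset G_1$ and $U_2\subset G_2$ be neither both empty nor both full. We claim that

$$|\pi(U_1)-\pi(U_2)|\ge m^{-2}.\tag{3.6}$$

Indeed, the two sums are multiples of $1/n$ and $1/n'$, where $n'\in\{n+1,2n-1\}$ is coprime to $n$. They can only coincide at $0$ or $1$, and otherwise they differ by at least $1/(nn')\ge m^{-2}$.

Let $s_j(b):=\sum_{i\in G_j}b_i$ be the net position of desk $j$. Fix $\varepsilon\in(0,1/(2m))$, and define $K$ by

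$$2c(b)=\sum_{i=1}^m\frac{b_i^2}{\pi_i}+\varepsilon\big(s_1(b)+s_2(b)\big)^2+\varepsilon m^4\big(s_1(b)-s_2(b)\big)^2.\tag{3.7}$$

The second term tempts the agent to offset his positions against each other. The third penalises any imbalance between the desks. Since $K\pi=(1+2\varepsilon)\mathbf 1$, we have

$$b^\star=\frac\pi{1+2\varepsilon},\qquad V^{\rm FB}=\frac T{1+2\varepsilon}.$$

*Step 2: forcing attains the first best.* Let $b=t\pi$. The last two terms of (3.7) add up to $4\varepsilon t^2$. Now change the signs of the positions in $U_1\cup U_2$. The first term is unchanged. If the two sets are both empty or both full, so is the whole cost. Otherwise, by (3.6), the third term alone becomes

$$4\varepsilon m^4t^2\big(\pi(U_1)-\pi(U_2)\big)^2\ge4\varepsilon t^2 .$$

No change of signs lowers the cost, so $(0,b^\star)\in\mathcal I$. Proposition 3.2 gives $(i)$.

*Step 3: a consequence of low rank.* Let $(z,b)\in\mathcal I_k$ with $g(z,b)>0$. Then $b$ is interior to $B$, and $s_1(b)+s_2(b)>0$. For $j\in\{1,2\}$, put

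$$h_j:=\varepsilon\big(s_1(b)+s_2(b)\big)+\varepsilon m^4\big(s_j(b)-s_{3-j}(b)\big),$$

so that $(Kb)_i=b_i/\pi_i+h_j$ for $i\in G_j$. If $v$ is supported on $I$ and $s_1(v)=s_2(v)=0$, then (3.5) reduces to

$$q(v)=\sum_{j=1}^2\ \sum_{i\in G_j\cap I}\frac{\zeta_i-h_j}{b_i}\,v_i^2 .\tag{3.8}$$

Let $G$ be a desk with the larger net position. Denote this position by $s$, that of the other desk by $s'$, and the number $h_j$ attached to $G$ by $h$. Then $s>0$ and

$$h\ge\varepsilon(s+s')+\varepsilon(s-s')=2\varepsilon s .$$

Consider the set

$$J:=\{i\in G:(\zeta_i-h)b_i<0\}.$$

By (3.8), $q$ is negative definite on the vectors supported on $J$ whose entries sum to zero. Lemma 3.8 shows that $J$ has at most $k+1$ elements. Hence

$$\pi(J)\le\theta:=\min\Big\{1,\frac{2(k+1)}{m-1}\Big\}.$$

*Step 4: the upper bound.* The net position $s$ is held either on the small set $J$, which is costly, or outside it, which exposes the agent to risk. To separate the two parts, set

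$$r:=\Big(\sum_{i\in J}b_i\Big)^+,\qquad\delta:=(s-r)^+ .$$

The Cauchy–Schwarz inequality, applied on $J$ and on the other desk, gives

$$2c(b)\ge\frac{r^2}\theta+(s')^2 .$$

For $i\in G\setminus J$, we have $w_i\ge hb_i$. If $\delta>0$, then both $\sum_{i\in G\setminus J}b_i$ and $s$ are at least $\delta$, so that

$$\sqrt m\,|w|\ge\sum_{i\in G\setminus J}w_i\ge h\delta\ge2\varepsilon\delta^2 .$$

The inequality between the two ends also holds if $\delta=0$. By (3.3),

$$g(z,b)\le s+s'-\frac{(s')^2}2-\frac{r^2}{2\theta}-\frac{2R\varepsilon^2}m\delta^4 .$$

Let $\tau:=2\theta/(1+\theta)\in(0,1]$. Since $(s'-\tau)^2\ge0$ and $s'\le s$, we have $s'-(s')^2/2\le(1-\tau)s+\tau^2/2$. Using also $s\le r+\delta$, we obtain

$$g(z,b)\le\Big(\frac{\tau^2}2+(2-\tau)r-\frac{r^2}{2\theta}\Big)+\Big(2\delta-\frac{2R\varepsilon^2}m\delta^4\Big).$$

The first bracket is at most $\tau^2/2+\theta(2-\tau)^2/2=\tau$, and $\tau\le4(k+1)/(m+2k+1)$. The second is at most $\frac32(m/(4R\varepsilon^2))^{1/3}$, which is less than $(m/(R\varepsilon^2))^{1/3}$. Therefore

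$$\frac{V_k}{V_{\rm P}}\le(1+2\varepsilon)\bigg(\frac{4(k+1)}{m+2k+1}+\Big(\frac m{R\varepsilon^2}\Big)^{1/3}\bigg).\tag{3.9}$$

Since $1+2\varepsilon<(m+1)/m$, we can choose $R$ so large that

$$(1+2\varepsilon)\bigg(\frac4{m+1}+\Big(\frac m{R\varepsilon^2}\Big)^{1/3}\bigg)\le\frac4m .$$

Then (3.9) gives the upper bound in $(ii)$ for all $k$ simultaneously.

*Step 5: the lower bound.* For $k\le4$, it follows from Theorem 3.3$(i)$. For $5\le k\le m$, let $l:=\lfloor k/2\rfloor-1$, so that $1\le l\le n-1$. Choose $l+1$ indices in $G_1$ and $l$ indices in $G_2$, avoiding the exceptional index if $m$ is even. All of them satisfy $1/\pi_i\le(m+1)/2$.

Let $b$ equal $t/(l+1)$ on the first set, $t/l$ on the second, and $0$ elsewhere. Then

$$2c(b)\le\Big(\frac{m+1}l+4\varepsilon\Big)t^2\le(1+2\varepsilon)\frac{m+1}l\,t^2 .$$

Choose $t$ to maximise $g(0,b)=2t-c(b)$. Then $b\in B$, and

$$Tg(0,b)\ge\frac{2l}{m+1}V_{\rm P}\ge\frac{k-3}{m+1}V_{\rm P}.$$

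It remains to check that $(0,b)\in\mathcal I_k$. As statistics, take the squares of the $2l+1$ chosen positions and the sum of the squares of all the others. There are $2l+2\le k$ of them, and their level sets in $B$ are compact. Let $\gamma:=0$, and let $\phi$ be the maximum of $-c$ on each level set. This function is locally bounded and upper semi-continuous, so (3.1) defines some $\psi\in\Psi_k$ with $f(0,\cdot)-\psi(\Sigma(\cdot))\le0$.

The level set of $b$ consists of its changes of sign. Since $l$ and $l+1$ are coprime, the argument of Step 2 shows that $b$ minimises $c$ on this set. Thus $f(0,b)-\psi(\Sigma(b))=0$, which completes the proof of $(ii)$.

*Step 6: exact optimality.* Suppose that $V_k=V_{\rm P}$, and take a maximising sequence in $\mathcal I_k$. By (3.3), $b\to b^\star$ and $w\to0$ along this sequence. All entries of $b^\star$ are positive, so $\zeta\to0$. Moreover, $h_1$ and $h_2$ tend to $2\varepsilon/(1+2\varepsilon)>0$.

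Eventually, $I=\{1,\dots,m\}$ and every coefficient in (3.8) is negative. The form $q$ is then negative definite on $\{v:s_1(v)=s_2(v)=0\}$, which has dimension $m-2$. Lemma 3.8 gives $k\ge m-2$, and $(iii)$ follows. ∎

**Remark 3.9.** If $K$ is diagonal, then $c(b)$ is a linear function of $\Sigma(b)$, and reimbursing it shows that $V_0=V^{\rm FB}$. The matrix in (3.7) differs from a diagonal one by a term of rank two. This term can be made arbitrarily small relative to the diagonal, provided that $R$ is then taken large enough.

## 4 Examples and counter-examples

### 4.1 One contractible price

We first show that Assumption 2.1 cannot be dropped from the guarantee. Consider the two-asset model of [5, Section 2], with a risk-neutral principal and a centred cost. The principal observes the total gain and the return of the first asset, so that

$$\sigma(b)=\begin{pmatrix}b_1&b_2\\1&0\end{pmatrix},\qquad\Sigma(b)=\begin{pmatrix}|b|^2&b_1\\b_1&1\end{pmatrix},\qquad p=e_1,\qquad K=\mathrm{diag}(\kappa_1,\kappa_2).$$

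The verification in [3, Section 5.1.1] concerns the version in which no price is observed. When one is, [5, Section 2.2.1] reaches the first best with a linear contract in the case $\kappa_2\le\kappa_1$. The opposite case behaves differently.

**Proposition 4.1.** *Suppose that $\kappa_1<\kappa_2$ and $\lambda_2\ne0$. Then $V_0<V_1=V_{\rm P}=V^{\rm FB}$ for every $R>0$. If also $\lambda_1=0$, then $V_0/V_{\rm P}\to0$ as $R\to\infty$.*

*Proof.* The function $\psi(S):=\frac12(\kappa_2-\kappa_1)S_{12}^2-\frac12\kappa_2S_{11}$ belongs to $\Psi_1$ and satisfies $\psi(\Sigma(b))=-c(b)$. Hence $(0,b^\star)\in\mathcal I_1$, and $V_1=V^{\rm FB}$.

Now let $(z,b)\in\mathcal I_0$ with $g(z,b)\ge0$. For some $\gamma$, the point $b$ is an interior maximiser of

$$z_1\lambda\cdot b-c(b)+\tfrac12\gamma_{11}|b|^2+\gamma_{12}b_1 .$$

The second-order condition in $b_1$ gives $\gamma_{11}\le\kappa_1$. The first-order condition in $b_2$ gives $z_1\lambda_2=(\kappa_2-\gamma_{11})b_2$. Consequently,

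$$z^\top\Sigma(b)z\ge z_1^2b_2^2\ge\frac{(\kappa_2-\kappa_1)^2}{\lambda_2^2}\,b_2^4 ,$$

and so

$$\frac{V_0}T\le\frac{\lambda_1^2}{2\kappa_1}+\max_{y\in\mathbb R}\Big\{\lambda_2y-\frac{\kappa_2}2y^2-\frac{R(\kappa_2-\kappa_1)^2}{2\lambda_2^2}y^4\Big\}.$$

The maximum is strictly smaller than $\lambda_2^2/(2\kappa_2)$, and it tends to $0$ as $R\to\infty$. ∎

The economic reason is simple. Under a linear contract, the agent can collect the reward for variance by alternating between long and short positions in the cheaper asset. The covariation with its price averages out, so a linear charge on it cannot deter him.

### 4.2 Testing for the first best

We return to Assumption 2.1. The next result shows that the optimal value cannot be compared exactly with the first best in polynomial time, unless $\mathrm P=\mathrm{NP}$. Its second item is the Laplacian criterion for exactness of the maximum cut relaxation, see [7] and Cifuentes, Harris and Sturmfels (2020) [4].

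**Proposition 4.2.** *Under Assumption 2.1, suppose that $b^\star$ has no zero entry, and set*

$$Q(x):=-\sum_{i<j}K_{ij}b_i^\star b_j^\star(x_i-x_j)^2 .$$

$(i)$ *$V_{\rm P}=V^{\rm FB}$ if and only if $Q\ge0$ on $\{0,1\}^m$.*

$(ii)$ *$V_0=V^{\rm FB}$ if and only if $Q\ge0$ on $\mathbb R^m$.*

$(iii)$ *For $A=\mathrm I$, $B=\mathbb R^m$ and integer data $(K,\lambda)$, deciding whether $V_{\rm P}=V^{\rm FB}$ is coNP-hard.*

*Proof.* By (3.3), $g(z,b)\to V^{\rm FB}/T$ forces $(\zeta,b)\to(0,b^\star)$. The inequalities defining $\mathcal I$ compare $b$ with its changes of sign, and by (3.2) they pass to the limit. Hence $V_{\rm P}=V^{\rm FB}$ if and only if $(0,b^\star)\in\mathcal I$. Changing the signs of $b^\star$ on a set with indicator $x$ adds $2Q(x)$ to the cost, which gives $(i)$.

At $(0,b^\star)$, the form (3.5) is $q(v)=Q(v_1/b^\star_1,\dots,v_m/b^\star_m)$. If $V_0=V^{\rm FB}$, then Lemma 3.8 and a passage to the limit give $q\ge0$. Conversely, suppose that $q\ge0$. The linear function defined by $\psi(\Sigma(b))=-\frac12\sum_i\lambda_ib_i^2/b_i^\star$ satisfies $f(0,b)-\psi(\Sigma(b))=-q(b)/2$. Since $q(b^\star)=0$, we have $(0,b^\star)\in\mathcal I_0$. This proves $(ii)$.

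For $(iii)$, recall that it is NP-complete to decide whether positive integers $n_1,\dots,n_{m-2}$ can be split into two groups of equal sum [15]. Let $N$ be their total, and set

$$\nu:=(4n_1,\dots,4n_{m-2},-2N-1,-2N-1),\qquad K:=\mathrm I+\nu\nu^\top,\qquad\lambda:=K\mathbf 1 .$$

Then $b^\star=\mathbf 1$ and $\nu\cdot\mathbf 1=-2$. For $x\in\{-1,1\}^m$, we have $2c(x)=m+(\nu\cdot x)^2$, and $\nu\cdot x$ is even. So $x$ is cheaper than $\mathbf 1$ if and only if $\nu\cdot x=0$. Reducing modulo $4$ shows that the last two signs must then be opposite, and the remaining signs describe an equal split. Conversely, every equal split gives such an $x$. Thus $V_{\rm P}=V^{\rm FB}$ if and only if no equal split exists. ∎

## A Appendix

*Proof of Proposition 3.2.* Given a contract $\xi$ and a control $(\mathbb P,\beta)$, we work in the usual augmentation of $\mathbb F$ under $\mathbb P$, and write

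$$\Sigma_t:=\Sigma(\beta_t),\qquad\Lambda:=\exp\Big(-R\Big(\xi-\int_0^Tc(\beta_t)\mathrm dt\Big)\Big).$$

*Step 1: best responses to revealing contracts.* If $\xi$ is given by (2.1), then

$$\Lambda=\mathrm e^{-Ry_0}\,\mathcal E\Big(-R\int Z\cdot\mathrm dM\Big)_T\exp\Big(R\int_0^T\big(\psi_t(\Sigma_t)-f(Z_t,\beta_t)\big)\mathrm dt\Big).\tag{A.1}$$

By Definition 2.2$(i)$, the last integrand is non-negative. By $(ii)$, it follows that $J_{\rm A}\le-\mathrm e^{-Ry_0}$, with equality exactly when this integrand vanishes almost everywhere. By $(iii)$, equality is attained, so it characterises the best responses. In particular, every best response to a contract of rank at most $k$ satisfies $(Z_t,\beta_t)\in\mathcal I_k$ almost everywhere.

*Step 2: lower bounds.* Let $(z,b)\in\mathcal I_k$. Add a constant to the associated function $\psi$ so that $\psi(\Sigma(b))=f(z,b)$. With $y_0=0$ and $Z\equiv z$, formula (2.1) defines a revealing contract of rank at most $k$. Here condition $(ii)$ holds because controls are bounded. The constant control $b$ is a best response, and it gives $J_{\rm P}=Tg(z,b)$. For $(z,b)\in\mathcal I$, the same argument applies to (2.2) with $\Gamma\equiv\Sigma(b)$.

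*Step 3: the risk premium.* Let $\xi$ be any contract, and let $(\mathbb P,\beta)$ be a best response with $\mathbb E^{\mathbb P}[\Lambda]\le1$. Define an equivalent probability by $\mathrm d\widetilde{\mathbb P}/\mathrm d\mathbb P:=\Lambda/\mathbb E^{\mathbb P}[\Lambda]$. By Girsanov's theorem [14, Theorem III.3.24], there is a predictable process $Z$ with $\int_0^TZ_t^\top\Sigma_tZ_t\,\mathrm dt<\infty$ such that

$$\widetilde M:=M+R\int_0^\cdot\Sigma_tZ_t\,\mathrm dt$$

is a $\widetilde{\mathbb P}$-local martingale. This requires no martingale representation property. If $\xi$ is revealing, (A.1) and Step 1 show that we may take for $Z$ the process appearing in (2.1).

Let $\tau_n$ be the first time at which $\int_0^\cdot Z_t^\top\Sigma_tZ_t\,\mathrm dt$ reaches $n$, capped at $T$. Then

$$\mathbb E^{\mathbb P}\Big[\Lambda\,\mathcal E\Big(R\int Z\cdot\mathrm d\widetilde M\Big)_{\tau_n}\Big]=\mathbb E^{\mathbb P}[\Lambda]\le1 .$$

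The logarithm of this stochastic exponential is $R\int_0^{\tau_n}Z_t\cdot\mathrm dM_t+\frac{R^2}2\int_0^{\tau_n}Z_t^\top\Sigma_tZ_t\,\mathrm dt$, and its first term has mean zero under $\mathbb P$. Jensen's inequality and monotone convergence give

$$\mathbb E^{\mathbb P}[\xi]\ge\mathbb E^{\mathbb P}\int_0^T\Big(c(\beta_t)+\frac R2Z_t^\top\Sigma_tZ_t\Big)\mathrm dt ,$$

where either side may be $+\infty$. Therefore

$$J_{\rm P}\le\mathbb E^{\mathbb P}\int_0^Tg(Z_t,\beta_t)\,\mathrm dt .\tag{A.2}$$

Together with Steps 1 and 2, this proves the formula for $V_k$.

*Step 4: arbitrary contracts.* In view of (A.2), it remains to show that $(Z_t,\beta_t)\in\mathcal I$ almost everywhere in Step 3. Take an $\mathbb F$-predictable version of $Z$. A continuous function has a Borel maximiser on the sections of a closed set, when the maximisation variable ranges over a compact metric space [1, Proposition 7.33]. Since $\Sigma(b)=\Sigma_t$ implies $|b|=|\beta_t|$, we obtain a bounded, predictable, $B$-valued process $\beta'$ with

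$$\Sigma(\beta'_t)=\Sigma_t,\qquad f(Z_t,\beta'_t)=F(Z_t,\Sigma_t).$$

Set $\Delta_t:=f(Z_t,\beta'_t)-f(Z_t,\beta_t)\ge0$.

Both $\sigma(\beta_t)$ and $\sigma(\beta'_t)$ are products of $\Sigma_t^{1/2}$ with a partial isometry. Hence $\mu(\beta'_t)-\mu(\beta_t)=\Sigma_t\vartheta_t$ for a predictable process $\vartheta$ with $\vartheta_t^\top\Sigma_t\vartheta_t\le4|\lambda|^2$. Let $\mathbb P'$ have density $\mathcal E(\int\vartheta\cdot\mathrm dM)_T$ with respect to $\mathbb P$. Then $(\mathbb P',\beta')$ is a control, and the agent's criterion under it satisfies

$$\begin{aligned}-J_{\rm A}&=\mathbb E^{\mathbb P}\Big[\Lambda\,\mathcal E\Big(\int\vartheta\cdot\mathrm dM\Big)_T\,\mathrm e^{R\int_0^T(c(\beta'_t)-c(\beta_t))\mathrm dt}\Big]\\&=\mathbb E^{\mathbb P}[\Lambda]\ \mathbb E^{\widetilde{\mathbb P}}\Big[\mathcal E\Big(\int\vartheta\cdot\mathrm d\widetilde M\Big)_T\,\mathrm e^{-R\int_0^T\Delta_t\mathrm dt}\Big].\end{aligned}$$

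Unless $\Delta=0$ almost everywhere, the last expectation is strictly less than $1$, which contradicts the optimality of $(\mathbb P,\beta)$. Hence $(Z_t,\beta_t)\in\mathcal I$ almost everywhere. ∎
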